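# Initialization, width, and generalization: the orthogonality barrier for identity effects is Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

A feedforward network trained by gradient descent from Gaussian initial weights cannot extend the rule "the two letters are the same" to new letters with orthonormal codes. Common software initializes weights uniformly instead. Does the impossibility survive? We show that it survives up to a critical width and no further. Let a fixed alphabet have random orthonormal codes of length $d$, and let $r$ be the order of the first moment at which the initial weights differ from a Gaussian. If the first layer has $o(d^{r-1})$ units, then no choice of later layers, loss or training time does asymptotically better than chance on new letters. If it has many more than $d^{r-1}$ units, then a network with one hidden ReLU layer, trained by plain gradient descent, classifies every word correctly with high probability. For uniform weights the critical width is $d^3$. We also show that, at every code length, the Gaussian is the only initial distribution with finite moments for which the impossibility holds at all widths.

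## 1 Introduction

Train a network on the words AA and BB, marked good, and AB and BA, marked bad. Then show it YY and YZ. If the letters have orthonormal codes, both test words are orthogonal to everything the network has seen. The training data cannot change how its first layer responds to them.

Brugiapaglia, Liu and Tupper (2021), building on Tupper and Shahriari (2016), proved that such a network cannot tell the two words apart. After stochastic gradient descent (SGD), the ratings of YY and YZ have the same distribution. They observed this failure numerically for one-hot codes and for random orthonormal (Haar) codes, and called it the *orthogonality barrier*. It gives a precise form to the claim of Marcus (2001) that networks without variables do not generalize algebraic rules.

Their proof requires the initial distribution of the first layer to be invariant under the reflection exchanging Y and Z. For one-hot codes, any independent and identically distributed (i.i.d.) weights will do. For Haar codes they take Gaussian weights, and no other i.i.d. weights are invariant under all rotations (Kac, 1939). However, dense layers in Keras and PyTorch are initialized uniformly by default. Is Gaussian initialization needed only for the proof, or also for the conclusion?

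One might expect the conclusion to hold regardless. The weights attached to the two letter positions are independent, so nothing ties the positions together. Moreover, the input to each hidden unit is nearly Gaussian, by the central limit theorem.

We show that this expectation is right for narrow networks and wrong for wide ones. With non-Gaussian weights, the responses of a unit to orthogonal letters are uncorrelated but dependent. The pattern of dependence is determined by the codes and the weight distribution, so it is the same in both positions. It gives each new letter a faint signature in terms of the old letters. If the first non-Gaussian moment has order $r$, the signature has size $d^{-(r-1)/2}$, and a layer of $m$ units measures it with error $m^{-1/2}$. We prove that no SGD learner can use the signature when $m\ll d^{r-1}$, and that gradient descent on a simple network finds and amplifies it when $m\gg d^{r-1}$.

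Lower bounds based on rotation invariance go back to Ng (2004). Later ones include Warmuth et al. (2021), Li et al. (2021), Abbe and Boix-Adserà (2022) and Ghosh et al. (2026). D'Inverno et al. (2025) extended the identity effect barrier to graph networks. To use rotations, these arguments need an exactly invariant initialization. Our lower bound dispenses with that hypothesis.

The positive results on identity effects that we know of change either the architecture or the encoding. Boix-Adserà et al. (2024) use transformers, which share weights between positions. Tong and Pehlevan (2025) use codes that are not orthogonal, and explain generalization by units that compare the two positions. Our network also learns such a comparison, but it shares no weights and its codes are exactly orthogonal. Closest in spirit is Abbe et al. (2025), who show that Rademacher and Gaussian initializations differ in their ability to learn high-degree parities. There, training and test inputs have the same distribution.

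In Section 2 we prove the impossibility result for narrow networks and give a criterion for a wide network to succeed. In Section 3 we verify the criterion, first for ReLU networks at the critical order of width and then for codes of any length. The Appendix proves an expansion used for both bounds.

## 2 Main results

Fix $n\ge2$ and $N\ge n+2$. The letters $1,\dots,N$ have orthonormal codes $x_1,\dots,x_N\in\mathbb R^d$, and the word $uv$ is encoded as $(x_u,x_v)\in\mathbb R^{2d}$. It is *good* if $u=v$ and *bad* otherwise. The training set $D$ uses only the *old* letters $1,\dots,n$, denoted $i,j$. The remaining letters are *new*, and $y,z$ always denote two distinct new letters.

Let $V$ be the $d\times N$ matrix with columns $x_u$. In the *Haar encoding*, $V$ is uniformly distributed. We realize it as $V=G(G^TG)^{-1/2}$, where $G$ has independent standard Gaussian rows $G_1,\dots,G_d\in\mathbb R^N$.

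Following Brugiapaglia et al. (2021), an *SGD learner of width $m$* has the form
$$L(D,w)=f(B_k,C_kw),\qquad C_k\in\mathbb R^{m\times2d}.$$
The parameters $(B_k,C_k)$ result from $k$ gradient steps with prescribed step sizes. The loss is any function of the training outputs, and we allow any penalty on $B$ and an $\ell^2$ penalty on $C$. The batches and $B_0$ are independent of $C_0$. For ReLU units we use the usual backpropagated derivative.

The entries of $C_0$ are i.i.d. with law $\nu$, independently of the encoding. Throughout, $\nu$ has mean zero, variance one and finite moments of all orders. Let $\kappa_s$ be its cumulants. The Gaussian is determined by its moments, so a non-Gaussian $\nu$ has a finite *order*
$$r=\min\{s\ge3:\kappa_s\neq0\}.$$
The uniform law has order 4, and a law with nonzero third moment has order 3.

We write $O_P$ and $o_P$ for bounds in probability. Applied to polynomials of bounded degree, they refer to the coefficients.

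### 2.1 Narrow networks

Let $c\in\mathbb R^d$ have i.i.d. entries with law $\nu$. The vector $V^Tc$ lists the responses of one unit to all letters in one position. Let $p$ be its density given the encoding, and let $\gamma$ be the standard Gaussian density on $\mathbb R^N$.

For a polynomial $P(t)$ on $\mathbb R^N$, let $P^*$ be obtained by replacing each monomial with the corresponding product of probabilists' Hermite polynomials. For $F$ of polynomial growth,
$$\int F P^*\gamma=P(\partial_\zeta)\int F(x+\zeta)\gamma(x)\,dx\,\Big|_{\zeta=0}.\tag{1}$$

The following lemma is an Edgeworth expansion with random coefficients. One-dimensional results of this kind are due to Klartag and Sodin (2012) and Bobkov (2020). What we need is to separate the part of the correction that treats all letters alike from the part that does not.

**Lemma 1.** *Let $\nu$ have order $r$ and a bounded density. Use the Haar encoding, let $d\to\infty$, and put $\delta=d^{-(r-1)/2}$. Then*
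$$p=\gamma\,(1+\bar H+\delta H)+e,$$
*where $\bar H$ and $H$ are polynomials of bounded degree and the following hold.*

*(a) $\bar H$ is deterministic and symmetric in its $N$ variables, and $\bar H=O(d^{-1/2})$.*

*(b) $H=\frac{\kappa_r}{r!}Z^*+o_P(1)$, where*
$$Z(t)=d^{-1/2}\sum_{\ell=1}^d\big[(t\cdot G_\ell)^r-q(t,G_\ell)\big].$$
*Here $q$ is a fixed polynomial, homogeneous of degree $r$ in $t$ and of degree at most 2 in $G_\ell$, and the summands have mean zero.*

*(c) $\int(1+|x|^2)|e(x)|\,dx=O_P(d^{-r})$.*

*(d) If $p'$ is obtained from $p$ by exchanging two variables, then $\int(\sqrt p-\sqrt{p'})^2=O_P(\delta^2)$.*

The proof is in the Appendix. Part (d) gives our first result.

**Theorem 1 (Rating impossibility below the critical width).** *In the setting of Lemma 1, there is a function $A=O_P(1)$ of the encoding with the following property. For every training set $D$ on the old letters and every SGD learner of any width $m$, the laws of*
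$$\big(L(D,yy),L(D,yz)\big)\quad\text{and}\quad\big(L(D,yz),L(D,yy)\big),$$
*given the encoding, are within total variation distance $A\sqrt{m/d^{r-1}}$. In particular, if $m=o(d^{r-1})$, then*
$$\Pr\big[L(D,yy)>L(D,yz)\big]\le\tfrac12+o(1).$$

*Proof.* The loss depends on $C$ only through the vectors $Cw'$ for training words $w'$. Its gradient in $C$ is therefore a sum of terms $Uw'^T$. By induction,
$$C_t=\rho_tC_0+\sum_{w'\in D}U_{t,w'}\,w'^T,$$
where $\rho_t$ is deterministic, and where $B_t$ and the vectors $U_{t,w'}$ are functions of $B_0$, the batches and the vectors $C_0w'$. For a word $w$ made of new letters, this gives $C_kw=\rho_kC_0w$.

Split $C_0=(C',C'')$ according to the two positions. For every new letter $v$ we then have $L(D,yv)=\Psi(C''x_v)$. The function $\Psi$ is determined by $B_0$, the batches, $C'$ and $C''x_1,\dots,C''x_n$. Hence exchanging columns $y$ and $z$ of $C''V$ exchanges the two ratings.

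The matrix $C''V$ is independent of $B_0$, the batches and $C'$, and its $m$ rows are i.i.d. with density $p$. By the Hellinger bound for product measures, the exchange moves its law by at most
$$\Big(m\int(\sqrt p-\sqrt{p'})^2\Big)^{1/2}$$
in total variation. Lemma 1(d) completes the proof. ∎

The bound does not depend on the depth, the later layers or the training time. It holds even if these are chosen with knowledge of the encoding. For Gaussian $\nu$ we have $p=p'$, and the same argument recovers the exact barrier of Brugiapaglia et al. (2021).

### 2.2 Wide networks and gradient-based training

We now fix a learner with one hidden layer and one bell-shaped output unit:
$$g(w)=B\cdot\phi(Cw),\qquad f(B,Cw)=\operatorname{sigmoid}\big(b-g(w)^2\big).\tag{2}$$
The activation $\phi$ is 1-Lipschitz with $\phi(0)=0$, and $b>0$ is a constant. We initialize $B_0\sim\mathcal N(0,\sigma^2I_m/m)$, independently of everything else.

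The training set $D$ contains every bad word on the old letters once, with rating 0, and every good word on the old letters $2n$ times, with rating 1. Both $B$ and $C$ are trained by $k$ steps of full-batch gradient descent on the summed cross-entropy loss, with step size $\theta/m$. We say that the learner *succeeds* if
$$L(D,uu)>\tfrac12>L(D,uv)\qquad\text{for all letters }u\ne v,\text{ old or new.}$$

For a word $w$ and a training word $w'$, define
$$K(w,w')=\mathbb E_c\,\phi(c\cdot w)\phi(c\cdot w'),$$
where $c\in\mathbb R^{2d}$ has i.i.d. entries with law $\nu$. The two halves of $c$ are exchangeable, so
$$K(uv,ij)=K(vu,ji).\tag{3}$$

The idea is that training makes $g$ almost antisymmetric under reversal of words. By (3), the antisymmetry extends to new words, so $g$ almost vanishes on every good word. It remains to ensure that $g$ does not vanish on new bad words. This is the role of condition 2 below.

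**Theorem 2 (Amplification of a weak signature).** *Consider a sequence of problems with $n,N,\nu$ fixed, in which the encoding (possibly random), the activation and the width may vary. Suppose there are numbers $\delta\to0$ such that:*

1. *$K=K_*+O_P(\delta^{c_0})$ for some constant $c_0>0$, where*
$$K_*(uv,ij)=\beta_0+\beta_1(1_{u=i}+1_{v=j})+\beta_2\,1_{u=i}1_{v=j}$$
*with constants $\beta_0,\beta_2\ge0$ and $\beta_1>2\beta_2$.*
2. *For each pair $y,z$ there is a vector $\Delta\in\mathbb R^n$, determined by the encoding, with $\Delta=O_P(1)$, $1/|\Delta_1-\Delta_2|=O_P(1)$ and*
$$K(yz,ij)-K(yz,ji)=\delta(\Delta_i-\Delta_j)+o_P(\delta).$$

*If $m\delta^2\to\infty$, then there are $\theta,\sigma,b$ and $k=O(\log(1/\delta))$, depending only on $n,\beta_0,\beta_1,\beta_2,\delta,m$, for which the learner (2) succeeds with probability tending to 1.*

*Proof.* We identify functions on training words with $n\times n$ arrays. Let $R$ multiply the diagonal entries of an array by $-2n$ and leave the others unchanged.

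**Step 1: the fastest growing directions are antisymmetric.** Decompose an array orthogonally as $g=g^{(0)}+g^{(1)}+g^{(2)}$. Here $g^{(0)}$ is constant, $g^{(1)}$ has the form $(a_i+a'_j)$ and mean zero, and $g^{(2)}$ has zero row and column sums. On these three spaces $K_*$ acts by the scalars
$$n^2\beta_0+2n\beta_1+\beta_2,\qquad \mu:=n\beta_1+\beta_2,\qquad\beta_2 .$$
Thus $K_*$ is positive semidefinite, and $K_*R$ has real eigenvalues.

Let $E_1$ be the space of arrays $(\xi_i-\xi_j)$. Let $E_2$ be the space of antisymmetric arrays with zero row sums, and let $E_3$ be the space of symmetric arrays. These spaces are complementary and invariant under $K_*R$. That operator equals $\mu$ on $E_1$ and $\beta_2<\mu$ on $E_2$.

We claim that its eigenvalues on $E_3$ are also below $\mu$. Suppose $g$ is symmetric and $K_*Rg=\mu'g$ with $\mu'\ge\mu$. We take components in this equation, noting that $\mu>(2n+1)\beta_2$ and that $g^{(2)}=0$ if $\beta_2=0$. This gives
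$$|g|^2-(2n+1)\sum_i g_{ii}^2=\langle g,Rg\rangle\ge|g^{(1)}|^2+(2n+1)|g^{(2)}|^2,$$
and hence
$$|g^{(0)}|^2\ge(2n+1)\sum_ig_{ii}^2+2n|g^{(2)}|^2 .$$
On the other hand, $|g^{(0)}|=|\operatorname{tr}g^{(0)}|=|\operatorname{tr}g-\operatorname{tr}g^{(2)}|$, and $\operatorname{tr}g^{(2)}=\langle g^{(2)},I-\frac1n\mathbf{11}^T\rangle$. By the Cauchy–Schwarz inequality,
$$|g^{(0)}|^2\le2n\sum_ig_{ii}^2+2(n-1)|g^{(2)}|^2 .$$
The two inequalities force the diagonal of $g$ to vanish, together with $g^{(2)}$ and $g^{(0)}$. So $g=(a_i+a_j)$ with zero diagonal, and $g=0$. This proves the claim.

Fix $\theta>0$ so small that $M_*=I+\theta K_*R$ has nonnegative eigenvalues, and put $\lambda=1+\theta\mu$. Choose $\lambda'\in(1,\lambda)$ and norms on $E_2$ and $E_3$ in which $M_*$ has norm less than $\lambda'$. Let $\|\cdot\|$ be the maximum of the norms of the components in $E_1,E_2,E_3$. Then $\|M_*\|=\lambda$.

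**Step 2: choice of parameters.** Put $\varepsilon=\max(m^{-1/2},\delta^2)$, so that $\varepsilon=o(\delta)$. Let $k$ be the least integer with $(\lambda'/\lambda)^k\le\varepsilon$, and set
$$\sigma=\varepsilon\lambda^{-k},\qquad b=\varepsilon^3\delta .$$
Then $k=O(\log(1/\delta))$ and $\sigma\le\sigma\lambda'^k\le\varepsilon^2$.

Write $h_t(w)=\phi(C_tw)$, $g_t(w)=B_t\cdot h_t(w)$ and $K_t(w,w')=h_t(w)\cdot h_t(w')/m$. The fourth moments of $c\cdot w$ are uniformly bounded, so
$$|h_0(w)|=O_P(\sqrt m),\quad K_0=K+O_P(\varepsilon),\quad |B_0|=O_P(\sigma),\quad g_0(w)=O_P(\sigma).$$
We work on the event where these bounds and those in the hypotheses hold with a fixed constant. Its probability is eventually as close to 1 as we like if the constant is large. The estimates below may depend on this constant, but the parameters do not.

**Step 3: training is almost linear.** Let $\|g_t\|$ be the norm of the restriction of $g_t$ to training words. We show by induction on $t\le k$ that
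$$\|g_t\|\le2\lambda^t\|g_0\|,\qquad|B_t|\le1,\qquad\|C_t-C_0\|_F\le1.\tag{4}$$
Assume (4) up to a time $t<k$, and let $s\le t$.

The negative derivative of the loss with respect to $g(w')$ is $(Rg_s)(w')$ multiplied by $2\operatorname{sigmoid}(\pm(b-g_s(w')^2))$. This factor is $1+O(\varepsilon)$. Also $|h_s(w)-h_0(w)|\le\sqrt2$, so $|h_s(w)|=O(\sqrt m)$ and $K_s=K+O(\varepsilon)$. The gradient steps therefore satisfy
$$|B_{s+1}-B_s|=O(\|g_s\|/\sqrt m),\qquad\|C_{s+1}-C_s\|_F=O(\|g_s\|/m).$$
Since $\sum_{s\le t}\|g_s\|=O(\varepsilon)$, the last two bounds in (4) hold at time $t+1$.

For every word $w$, old or new,
$$\begin{aligned}g_{s+1}(w)-g_s(w)&=(B_{s+1}-B_s)\cdot h_s(w)+B_{s+1}\cdot\big(h_{s+1}(w)-h_s(w)\big)\\&=\theta\,(KRg_s)(w)+O(\varepsilon\|g_s\|).\end{aligned}\tag{5}$$
On training words this gives $\|g_{s+1}-M_*g_s\|\le\chi\|g_s\|$ with $\chi=O(\delta^{c_0}+\varepsilon)$. Since $k\chi\to0$,
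$$\|g_{t+1}-M_*^{t+1}g_0\|\le\big((\lambda+\chi)^{t+1}-\lambda^{t+1}\big)\|g_0\|=o(\lambda^{t+1})\|g_0\|,\tag{6}$$
uniformly in $t<k$. This completes the induction.

**Step 4: the symmetric part stays small.** By (3), the operator $I+\theta KR$ commutes exactly with transposition of arrays. Its norm on $E_3$ is eventually at most $\lambda'$. So (5) gives
$$\|g^{\rm sym}_{t+1}\|\le\lambda'\|g_t^{\rm sym}\|+O(\varepsilon\sigma\lambda^t),$$
and therefore
$$\sum_{t<k}\|g_t^{\rm sym}\|=O(\sigma\lambda'^k+\varepsilon\sigma\lambda^k)=O(\varepsilon^2).$$

Let $\alpha$ be the antisymmetric part of $\theta\sum_{t<k}g_t$, and note that $R\alpha=\alpha$. Summing (5), we obtain for every word $w$
$$g_k(w)=\sum_{i,j}K(w,ij)\,\alpha_{ij}+O(\varepsilon^2).\tag{7}$$
Write the $E_1$-component of $g_0$ as $\sigma\mu(\xi_i-\xi_j)$ with $\sum_i\xi_i=0$. By (6) and the identity $\lambda-1=\theta\mu$,
$$\alpha_{ij}=\varepsilon(\xi_i-\xi_j)+o(\varepsilon).\tag{8}$$

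**Step 5: the ratings.** For a good word $uu$, equation (3) shows that $K(uu,ij)$ is symmetric in $i,j$. The sum in (7) vanishes, and $g_k(uu)=O(\varepsilon^2)=o(\sqrt b)$.

For bad words, (7), (8) and the two hypotheses give
$$\begin{aligned}g_k(ij)&=\varepsilon\mu(\xi_i-\xi_j)+o(\varepsilon),&g_k(iy)&=\varepsilon n\beta_1\xi_i+o(\varepsilon),\\ g_k(yz)&=\varepsilon\delta n\,\Delta\cdot\xi+o_P(\varepsilon\delta),&g_k(yi)&=-\varepsilon n\beta_1\xi_i+o(\varepsilon).\end{aligned}$$

Given the encoding and $C_0$, the array $g_0/\sigma$ is centred Gaussian with covariance $K_0=K_*+o_P(1)$. Thus $\xi$ is conditionally Gaussian, with covariance tending to a positive multiple of the projection onto vectors of sum zero. The projection of $\Delta$ onto that space has length at least $|\Delta_1-\Delta_2|/\sqrt2$. It follows that the reciprocals of $|\xi_i|$, of $|\xi_i-\xi_j|$ for $i\neq j$, and of $|\Delta\cdot\xi|$ are all $O_P(1)$.

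Since $\sqrt b=o(\varepsilon\delta)$, with probability tending to 1 we have $g_k(w)^2>b$ for every bad word and $g_k(w)^2<b$ for every good word. ∎

For Gaussian weights, $K(yz,ij)$ does not depend on $i,j$, so condition 2 fails. We show next that it holds for non-Gaussian weights.

## 3 Application to Identity Effects

Both applications involve a sequence $\phi_1,\phi_2,\dots$ in which $\phi_a\ne0$ exactly when $a=1$ or $a$ is even. Given such a sequence, put
$$\omega_a=\frac{\kappa_r\,\phi_a\phi_{r-a}}{a!\,(r-a)!},\qquad1\le a\le r-1.\tag{9}$$
Then $\omega_a=\omega_{r-a}$. If $r$ is odd, then $\omega_1\neq0$. If $r$ is even, then $\omega_1=0$ and $\omega_2\ne0$.

### 3.1 Correct ratings above the critical width

**Theorem 3.** *Let $\nu$ have order $r$ and a bounded density. Use the Haar encoding, and let $d\to\infty$ with $m/d^{r-1}\to\infty$. Then the learner (2) with ReLU activation succeeds with probability tending to 1 after $O(\log d)$ steps of gradient descent, for suitable $\theta,\sigma,b$ depending only on $n,r,d,m$.*

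*Proof.* We verify the conditions of Theorem 2 with $\delta=d^{-(r-1)/2}$. Let $P,Q\in\mathbb R^N$ be the responses of a unit in the two positions. Then
$$K(uv,ij)=\iint F(P,Q)\,p(P)p(Q)\,dP\,dQ,\qquad F=\phi(P_u+Q_v)\,\phi(P_i+Q_j).$$
Insert the expansion of Lemma 1. By part (c), the terms containing $e$ contribute $o_P(\delta)$.

It follows that $K=K_*+O_P(d^{-1/2})$, where $K_*$ is the kernel for Gaussian weights. (Convergence of ReLU kernels to their Gaussian form was noted by Tsuchida et al., 2018.) By Cho and Saul (2009), for centred jointly Gaussian variables with variance 2 and correlation $\rho$, the expected product of their ReLUs is
$$\frac1\pi\Big(\sqrt{1-\rho^2}+\rho\,(\pi-\arccos\rho)\Big).$$
Here $\rho$ is $0$, $\frac12$ or $1$, according to the number of positions in which the two words agree. Hence
$$\pi\beta_0=1,\qquad\pi\beta_1=\tfrac{\sqrt3}2+\tfrac\pi3-1=0.913\ldots,\qquad\pi\beta_2=1+\tfrac\pi3-\sqrt3=0.315\ldots,$$
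and condition 1 holds.

Now take $uv=yz$. The integral of $F$ against $\gamma(1+\bar H)(P)\cdot\gamma(1+\bar H)(Q)$ does not depend on $i,j$, because $\bar H$ is symmetric. Call it $\bar K$. With $P,Q$ now independent standard Gaussian vectors,
$$K(yz,ij)=\bar K+\delta\,\frac{\kappa_r}{r!}\,\mathbb E\big[F\,Z^*(P)+F\,Z^*(Q)\big]+o_P(\delta).$$

Let $\Phi$ be the convolution of ReLU with the $\mathcal N(0,2)$ density, and put $\phi_a=\Phi^{(a)}(0)$. Then $\phi_1=\frac12$ and $\Phi''$ is that density, so the sequence has the pattern required for (9).

The variables $P_y+Q_z$ and $P_i+Q_j$ are independent, so $\mathbb EF(P+\zeta,Q)=\Phi(\zeta_y)\Phi(\zeta_i)$. The same holds for a shift of $Q$. By (1),
$$K(yz,ij)=\bar K+\delta\big(S(y,i)+S(z,j)\big)+o_P(\delta),$$
where
$$S(y,i)=\frac{\kappa_r}{r!}\sum_{a=0}^r\phi_a\phi_{r-a}\,[t_y^at_i^{r-a}]Z$$
and the brackets extract a coefficient. This is the expansion in condition 2, with $\Delta_i=S(y,i)-S(z,i)=O_P(1)$.

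Finally, Lemma 1(b) gives $\Delta_1-\Delta_2=d^{-1/2}\sum_\ell\Gamma(G_\ell)$, where $\Gamma$ is a fixed polynomial with Gaussian mean zero. Since $r>2$, the polynomial $q$ does not affect the part of $\Gamma(X)$ of degree $r$, which is
$$\sum_{a=1}^{r-1}\omega_a\,(X_y^a-X_z^a)(X_1^{r-a}-X_2^{r-a}).$$
This is nonzero because some $\omega_a$ is nonzero. By the central limit theorem, $\Delta_1-\Delta_2$ converges in law to a nondegenerate Gaussian. Hence $1/|\Delta_1-\Delta_2|=O_P(1)$. ∎

Theorems 1 and 3 together show that the critical width has order exactly $d^{r-1}$, with no logarithmic gap. For the uniform law it is $d^3$. Each further moment that $\nu$ shares with the Gaussian multiplies it by $d$.

Two old letters suffice, as in the opening example. The trained network also does not depend on how many new letters there are. Suppose we use all $d$ vectors of a Haar basis as letters and keep $n$ fixed. Applying Theorem 3 to each word separately shows that the expected fractions of misclassified good words and of misclassified bad words both tend to zero.

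### 3.2 Codes of any length

The experiments of Brugiapaglia et al. (2021) have $n=24$ and $N=d=26$, which is not a limit of long codes. To treat a fixed $d$, we use the shifted softplus activation
$$\phi^\eta(x)=\frac1\eta\log\frac{1+e^{\eta x}}2$$
with small $\eta>0$. We no longer need a density, so random signs and sparse weights are included.

**Theorem 4 (Only the Gaussian has a barrier).** *Fix $d\ge N$, and let $\nu$ be non-Gaussian, of order $r$. For Haar-almost every encoding, the learner (2) with activation $\phi^\eta$ succeeds with probability tending to 1 as $\eta\to0$ and $m\eta^{2(r-2)}\to\infty$. The parameters $\theta,\sigma,b,k$ can be chosen independently of the encoding.*

*Consequently, the encodings for which every SGD learner gives $yy$ and $yz$ equally distributed ratings form a set of positive measure if and only if $\nu$ is Gaussian.*

*Proof.* Let $\phi_a$ be the $a$th derivative at zero of $\phi^1(x)=x/2+\log\cosh(x/2)$. All odd-order Taylor coefficients of $\tanh$ are nonzero, so this sequence has the pattern required for (9). All derivatives of $\phi^1$ of positive order are bounded. Taylor's theorem therefore gives
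$$K(w,w')=\sum_{\substack{a,a'\ge1\\a+a'\le r}}\eta^{a+a'-2}\,\frac{\phi_a\phi_{a'}}{a!\,a'!}\;\mathbb E\,(c\cdot w)^a(c\cdot w')^{a'}+O(\eta^{r-1}).$$
In particular, $K(w,w')=\frac14w\cdot w'+O(\eta)$. With $\delta=\eta^{r-2}$, condition 1 of Theorem 2 holds for $\beta_1=\frac14$ and $\beta_0=\beta_2=0$.

Let $w=yz$ and $w'=ij$. The joint moments of $c\cdot w$ and $c\cdot w'$ of total degree less than $r$ are those of two independent $\mathcal N(0,2)$ variables. In degree $r$ they differ from the Gaussian moments by the joint cumulant $\kappa_r\sum_\ell w_\ell^a(w'_\ell)^{r-a}$. Thus
$$K(yz,ij)=\bar K+\delta\big(S(y,i)+S(z,j)\big)+O(\eta\delta),$$
where $\bar K$ does not depend on $i,j$ and now
$$S(y,i)=\sum_{a=1}^{r-1}\omega_a\sum_{\ell=1}^dx_{y,\ell}^a\,x_{i,\ell}^{r-a}.$$
Condition 2 holds with $\Delta_i=S(y,i)-S(z,i)$, provided $\Delta_1\ne\Delta_2$.

The difference $\Delta_1-\Delta_2$ is a polynomial in the codes. To see that it is not identically zero on orthonormal encodings, take
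$$x_y=(\cos t,\sin t,0,\dots,0),\qquad x_1=(\sin t,-\cos t,0,\dots,0),$$
and let $x_2,x_z$ be the third and fourth standard basis vectors. Only $S(y,1)$ contributes, and
$$\Delta_1-\Delta_2=\sum_{a=1}^{r-1}\omega_a\big(\cos^at\,\sin^{r-a}t+(-1)^{r-a}\sin^at\,\cos^{r-a}t\big).$$
This equals $2\omega_1t+O(t^2)$ for odd $r$, and $2\omega_2t^2+O(t^3)$ for even $r$. In both cases it is nonzero for small $t\neq0$.

The manifold of encodings is connected if $d>N$. If $d=N$, it has two components. These are exchanged by transposing two coordinates, which leaves our polynomial unchanged. So the polynomial is a nonzero analytic function on each component, and its zero set has measure zero. There are finitely many pairs $y,z$, so Theorem 2 applies to almost every encoding.

If the success probability exceeds $\frac12$, the ratings of $yy$ and $yz$ have different laws. For Gaussian $\nu$ they have the same law for every encoding, as noted after Theorem 1. This proves the last assertion. ∎

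The exceptional set of encodings is not empty. It contains the one-hot encoding, for which the barrier holds under every i.i.d. initialization.

## 4 Conclusion

We return to the network trained on AA, BB, AB and BA, with Haar codes of large length $d$. If its first layer is Gaussian, it cannot prefer YY to YZ at any width. If its first layer is uniform, it essentially still cannot when the width is much less than $d^3$. Well above that width, gradient descent can classify both words correctly, even though it never changes the first layer's response to either.

A familiar explanation of generalization in networks is that new inputs overlap with old ones; Brugiapaglia et al. (2021) read their experiments in this way. Our results show that the overlap need not be present in the codes. A non-Gaussian random layer creates it from codes that are exactly orthogonal.

The positive results have limits. They use a bell-shaped output unit, a training set closed under reversal, and small, tuned values of $\sigma$ and $b$. The ratings lie on the correct side of $\frac12$ but close to it. We have run no experiments, and we do not claim that the effect is visible at ordinary widths. We have determined the critical width only for a fixed number of old letters. Its dependence on $n$ when $n$ grows with $d$ remains open, as does the case of a monotone output unit.

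## Appendix

Here we prove Lemma 1. Let $v_1,\dots,v_d\in\mathbb R^N$ be the rows of $V$, and let $\psi$ be the characteristic function of $\nu$. The Fourier transform of $p$ is $\hat p(t)=\prod_\ell\psi(t\cdot v_\ell)$, and $\sum_\ell(t\cdot v_\ell)^2=|t|^2$. Below, $c_1,c_2,\dots$ are positive constants.

**Power sums.** Put $\Sigma=G^TG/d=I+O_P(d^{-1/2})$, so that $v_\ell=d^{-1/2}\Sigma^{-1/2}G_\ell$. Let $\mu_s$ be the $s$th standard Gaussian moment, and define the polynomials
$$T_s(t)=\sum_\ell(t\cdot v_\ell)^s,\qquad\bar T_s(t)=d^{1-s/2}\mu_s|t|^s,\qquad A_s(t)=\frac1d\sum_\ell(t\cdot G_\ell)^s-\mu_s|t|^s .$$
Then $A_s=O_P(d^{-1/2})$. With $t'=\Sigma^{-1/2}t$,
$$\begin{aligned}d^{s/2-1}T_s(t)&=\mu_s|t'|^s+A_s(t')\\&=\mu_s|t|^s-\tfrac s2\mu_s|t|^{s-2}\,t^T(\Sigma-I)t+A_s(t)+O_P(d^{-1}).\end{aligned}$$
Consequently,
$$T_s-\bar T_s=O_P(d^{(1-s)/2}),\qquad T_r-\bar T_r=\delta\,(Z+o_P(1)),\tag{10}$$
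where $Z$ is as in part (b), with
$$q(t,X)=\mu_r|t|^r+\tfrac r2\mu_r|t|^{r-2}\big((t\cdot X)^2-|t|^2\big).$$
For odd $r$ this means $q=0$. We also have $\sum_\ell|v_\ell|^s=O_P(d^{1-s/2})$ for every $s$.

**Low frequencies.** Put $J=12r+4$ and define
$$U=\sum_{s=r}^J\frac{\kappa_s}{s!}T_s,\qquad W=\sum_{j=1}^J\frac{U^j}{j!}.$$
Define $\bar U$ and $\bar W$ in the same way from the $\bar T_s$. All four polynomials are $O_P(d^{-1/2})$. By (10),
$$W-\bar W=\delta\Big(\frac{\kappa_r}{r!}Z+o_P(1)\Big).$$
Setting $\bar H=\bar W^*$ and $H=(W-\bar W)^*/\delta$ gives parts (a) and (b).

On the ball $|t|\le\log d$, the numbers $t\cdot v_\ell$ are uniformly $o_P(1)$. We expand $\log\psi$ to order $J$, and then the exponential to order $J$. Both remainders are $O_P(d^{(1-J)/2})$ times a power of $\log d$. Hence, uniformly on this ball,
$$\hat p(t)=e^{-|t|^2/2}\big(1+W(it)\big)+O_P(d^{-6r-1}).\tag{11}$$
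By (1), the main term is the Fourier transform of $\gamma(1+W^*)$.

**High frequencies.** Since $\nu$ has a bounded density and variance one, $\psi\in L^2$ and $|\psi(s)|\le\exp(-c_1\min(s^2,1))$.

Divide the rows of $V$ into disjoint blocks of $N$ rows, discarding any remainder. Call a block *regular* if its least singular value is at least $c_2d^{-1/2}$. The corresponding blocks of $G$ are independent and almost surely invertible, and $\Sigma\to I$. So, with probability tending to 1, at least $c_3d$ blocks are regular.

For a regular block $\mathcal B$,
$$\prod_{\ell\in\mathcal B}|\psi(t\cdot v_\ell)|\le e^{-c_4\min(|t|^2/d,\,1)},\qquad\int\prod_{\ell\in\mathcal B}|\psi(t\cdot v_\ell)|^2\,dt=O(d^{N/2}).$$
The second bound follows from a linear change of variables. Apply it to two regular blocks using the Cauchy–Schwarz inequality, and apply the first bound to all the others. This gives
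$$\int_{|t|>\log d}|\hat p(t)|\,dt=O\big(d^{N/2}e^{-c_5\log^2d}\big),$$
which is smaller than every power of $1/d$. The same is true of the corresponding integral of the main term in (11). Fourier inversion now shows that $e=p-\gamma(1+W^*)$ satisfies
$$\sup|e|=O_P(d^{-6r}).\tag{12}$$

**Proof of (c) and (d).** Let $\Omega=\{x:\gamma(x)\ge d^{-3r}\}$, a ball of radius $O(\sqrt{\log d})$. Gaussian tail bounds give
$$\int_{\Omega^c}(1+|x|^2)\,\gamma\,|1+W^*|=O_P(d^{-2r}).$$
Both $p$ and $\gamma(1+W^*)$ have integral 1. So (12) gives $\int_{\Omega^c}p=O_P(d^{-2r})$. The fourth moments of $p$ are uniformly bounded, and the Cauchy–Schwarz inequality yields $\int_{\Omega^c}(1+|x|^2)p=O_P(d^{-r})$. Together with (12) on $\Omega$, these bounds prove (c).

On $\Omega$, both $W^*$ and $e/\gamma$ are uniformly $o_P(1)$. Hence $p\ge\gamma/2$ on $\Omega$ with probability tending to 1. Denote the exchange of two variables by a prime. It preserves $\gamma$, $\bar H$ and $\Omega$. Therefore
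$$\begin{aligned}\int(\sqrt p-\sqrt{p'})^2&\le2\int_\Omega\frac{(p-p')^2}{\gamma}+2\int_{\Omega^c}p\\&\le4\delta^2\int(H-H')^2\gamma+4\int_\Omega\frac{(e-e')^2}{\gamma}+O_P(d^{-2r})=O_P(\delta^2),\end{aligned}$$
where the last step uses $H=O_P(1)$ and (12). This proves (d). ∎
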